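\documentclass[reqno]{amsart}
\usepackage{mathtools}

\def\R{{\mathbb R}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cone{{\mathfrak C}}
\def\CostN{\cC_{\cN}}
\def\tr{{\rm Tr}}
\def\1{{\bf 1}}
\def\argmin{{\rm argmin}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\begin{document}

\title[Clipping in Deep Learning Networks]
{Clipping in Deep Learning networks and a short construction of global $\cL^2$ minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the theorem of Chen and Mu\~noz Ewald on global minimizers of the $\cL^2$ cost in ReLU networks of width $Q$, with $Q$ clustered classes of training inputs. The main step is that two hidden layers, which clip suitable affine coordinates to $[0,1]$, collapse all clusters at once. The cost therefore has a degenerate minimum of value zero for any number $L\geq2$ of hidden layers, where the original theorem requires $L\geq Q$, and no least squares analysis is needed. We verify the original $Q$-layer minimizers by a sign check. Their stated parameter range needs a correction, which we show to be unavoidable.
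\end{abstract}

\maketitle

\section{Introduction}

A Deep Learning (DL) network of fixed size can fit arbitrarily many training inputs if they are suitably arranged. Chen and Mu\~noz Ewald \cite[Theorem 2.3]{deep} made this precise for ReLU networks with $L$ hidden layers of width $Q$, and $Q$ classes of inputs forming well separated clusters in $\R^Q$. Their theorem expresses and bounds the minimum of the $\cL^2$ cost through three auxiliary minimization problems. For $L\geq Q$, it provides an explicit family of weights and biases with zero cost, and it identifies the trained network with a nearest point rule for a metric on the input space.

Our goal is a simpler proof of this theorem. The argument in \cite{deep} imports a least squares analysis from \cite{shallow}, and then collapses one cluster per layer in an induction over the layers. The most economical treatment known to us is the later paper \cite{seq}, which isolates the action of a layer in a lemma on cones, and allows more general widths and data. It also uses one layer, with a rotated and narrowed cone, for each class.

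We treat all classes simultaneously. We write down affine coordinates $g_1,\dots,g_Q$ on the input space such that $g_j<0$ on the $j$-th cluster, and $g_j>1$ on the others. Then
\[
	\big(1-(g_j)_+\big)_+
\]
is the indicator of the $j$-th class on the training inputs, and two hidden layers compute all $Q$ indicators. This gives zero cost at every depth $L\geq2$, without rotations or induction. The same network solves the three auxiliary problems, all with value zero, so the results of \cite{shallow} are no longer needed. What remains is to check the particular weights named in \cite{deep}, which takes two inequalities and a convexity argument. A single lemma on bases supplies the invertibility needed in both constructions.

Our statement contains one correction. The parameter range given in \cite{deep} allows two clusters to be sent to the same point, in which case the cost cannot vanish. We prove zero cost on that entire range under the rank preservation hypothesis of \cite{deep}. We prove rank preservation itself, and the formula for the collapsed clusters, when each cluster is moved by less than its distance to the barycenter. An example shows that this restriction cannot be dropped.

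Truncation maps, cumulative parameters and the $Q$-layer minimizers are due to \cite{shallow,deep}. Our check of those minimizers is a direct version of the cone lemma in \cite{seq}, whose polyhedral form appears in \cite{ewald}; we claim no novelty for that mechanism. Clipping with two ramp functions is a standard device. For related constructions of ReLU classifiers from separating hyperplanes, see \cite{abb,hz,ewald}, and for the collapse of classes in one hidden layer, see \cite{hl}. Our contribution is to realize the clipping with invertible weights under the hypotheses of \cite{deep}, and to base the proof on it. No result from these papers is used below.

\section{Definition of the Model and Main Results}

The model is that of \cite{deep}, in slightly shorter notation. Let $Q\geq2$, and let $Y=[y_1\cdots y_Q]\in GL(Q)$ be the matrix of outputs. We write $e_1,\dots,e_Q$ for the standard basis of $\R^Q$, and $u_Q:=(1,\dots,1)^T$. The ball $B_\rho(x)$ is taken to be closed.

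\subsection{Training inputs}

The columns of $X_0\in\R^{Q\times N}$ are the training inputs; $N_j\geq1$ of them form the class belonging to $y_j$. At each position of class $j$, let $E\in\R^{Q\times N}$ have the column $e_j$, and let the diagonal matrix $\cN\in\R^{N\times N}$ have the entry $N_j$. We put $Y^{ext}:=YE$. For $Z\in\R^{Q\times N}$, the class means and the deviations from them are the columns of
\[
	\overline{Z^{red}}:=Z\cN^{-1}E^T \,,\qquad \Delta Z:=Z-\overline{Z^{red}}E \,.
\]
The class means $m_1,\dots,m_Q$ of $X_0$ are assumed to be linearly independent. Let
\[
	\overline x:=\frac1Q\sum_{j=1}^Q m_j \,,\qquad
	r_j:=|\overline x-m_j| \,,\qquad
	f_j:=\frac{\overline x-m_j}{r_j} \,.
\]
Let $\delta$ be the largest norm of a column of $\Delta X_0$, so that class $j$ lies in $\cB_j:=B_\delta(m_j)$. As in \cite{deep}, we assume that $0<\delta<c_0\min_j r_j$ for a small constant $c_0<\frac14$, and that the {\em cone condition}
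\begin{equation}\label{eq-cone}
	B_{4\delta}(m_k)\subset m_j+\cone_j \quad\text{for all } j\neq k \,,\qquad
	\cone_j:=\Big\{v\in\R^Q \,\Big|\, \angle(v,f_j)\leq\frac{\theta_*}2\Big\} \,,
\end{equation}
holds for some $\theta_*\in(0,\pi)$. We fix any such angle. The cones $\cone_j$, which include the origin, are convex.

\subsection{Definition of the DL network}

A network with $L\geq2$ hidden layers consists of affine maps $a_\ell(x)=W_\ell x+b_\ell$ with $W_\ell\in GL(Q)$, for $\ell=1,\dots,L+1$. Maps on $\R^Q$ act on matrices column by column, and $\sigma$ applies $t\mapsto t_+=\max\{0,t\}$ to each entry. Starting from $X^{(0)}:=X_0$, we set
\[
	X^{(\ell)}:=\sigma(a_\ell(X^{(\ell-1)})) \quad (1\leq\ell\leq L) \,,\qquad
	X^{(L+1)}:=a_{L+1}(X^{(L)}) \,.
\]
The cost is
\[
	\CostN:=\|X^{(L+1)}-Y^{ext}\|_{\cL^2_\cN} \,,\qquad\text{where}\quad
	(A,B)_{\cL^2_\cN}:=\tr(A\cN^{-1}B^T) \,.
\]
We write $\|\cdot\|_{\cL^2}$ for the unweighted Hilbert--Schmidt norm.

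A network may equally be specified by its cumulative maps $a^{(\ell)}:=a_\ell\circ\cdots\circ a_1$, written $a^{(\ell)}(x)=W^{(\ell)}x+b^{(\ell)}$, which are arbitrary affine bijections. Its {\em truncation maps} are
\[
	\tau_\ell:=(a^{(\ell)})^{-1}\circ\sigma\circ a^{(\ell)} \,,\qquad
	\tau:=\tau_L\circ\cdots\circ\tau_1 \,.
\]
Since $a^{(\ell)}\circ(a^{(\ell-1)})^{-1}=a_\ell$, this composition telescopes, and
\begin{equation}\label{eq-tele}
	X^{(L)}=a^{(L)}(\tau(X_0)) \,,\qquad X^{(L+1)}=a^{(L+1)}(\tau(X_0)) \,.
\end{equation}
We call $\tau$ {\em rank preserving} if $C:=\overline{\tau(X_0)^{red}}$ is invertible. Then $\tau(X_0)$ also has rank $Q$, so this agrees with the definition in \cite{deep}. In this case, let
\[
	\Delta_1:=C^{-1}\Delta(\tau(X_0)) \,,\qquad \Delta_2:=\Delta_1\cN^{-1}\Delta_1^T \,,
\]
and let $\delta_P$ be the largest norm of a column of $\Delta_1$. For $Z\in\R^{Q\times N}$ of rank $Q$, let
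\[
	\cP_Z:=\cN^{-1}Z^T(Z\cN^{-1}Z^T)^{-1}Z \,,\qquad \cP_Z^\perp:=\1-\cP_Z \,.
\]

The following proposition is the main step of the proof.

\begin{proposition}\label{prop-clip}
Assume \eqref{eq-cone}, and let $\nu$ be a unit normal to the affine hyperplane through $m_1,\dots,m_Q$. For $\underline\alpha\in(\sqrt2,3-\sqrt2)^Q$, define $g=(g_1,\dots,g_Q)^T$ by
\[
	g_j(x):=\frac1\delta\,\langle f_j+\nu\,,\,x-m_j\rangle-\alpha_j \,.
\]
Then $g$ is an affine bijection of $\R^Q$, and
\[
	\sigma\big(u_Q-\sigma(g(x))\big)=e_j \qquad\text{for all } x\in\cB_j \,,\; j=1,\dots,Q \,.
\]
\end{proposition}

Next, we recall the weights and biases of \cite{deep}, for $L\geq Q$. Let $n:=u_Q/\sqrt Q$, choose $R_\ell\in SO(Q)$ with $R_\ell f_\ell=n$, and put
\[
	W_*:=nn^T+\lambda(\1-nn^T) \,,\qquad
	\lambda:=\min\Big\{1,\frac{\cot(\theta_*/2)}{\sqrt{Q-1}}\Big\} \,.
\]
For $\underline\mu\in\R^Q$ and $\ell=1,\dots,Q$, the cumulative parameters are
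\begin{equation}\label{eq-Wb}
	W^{(\ell)}:=W_*R_\ell \,,\qquad b^{(\ell)}:=-W^{(\ell)}m_\ell+\mu_\ell R_\ell f_\ell \,.
\end{equation}
For $Q<\ell\leq L$, we take $a_\ell={\rm id}$. The points denoted by $\overline{x_{0,j}}[\mu_j]$ in \cite{deep} are
\[
	p_j:=m_j-\mu_jf_j \,.
\]
Finally, let
\[
	D:=\sup\big\{t\geq0 \,\big|\, \cB_k\subset m_j+tf_j+\cone_j \text{ for all } j\neq k\big\} \,.
\]
The translated cones shrink as $t$ grows, so these inclusions hold for all $t\in[0,D)$.

\begin{theorem}\label{thm-main}
Assume the cone condition \eqref{eq-cone}.
\begin{enumerate}
\item[(i)] For $Z$ of rank $Q$, $\cP_Z^T$ is the orthogonal projector onto the range of $Z^T$ for the inner product $\langle v,\cN^{-1}v'\rangle$, and $(A\cP_Z,B)_{\cL^2_\cN}=(A,B\cP_Z)_{\cL^2_\cN}$. For every $L\geq2$,
\begin{equation}\label{eq-chain}
\begin{split}
	\min\CostN &= \min\|Y^{ext}\cP^\perp_{X^{(L)}}\|_{\cL^2_\cN}
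	= \min\big\|Y\Delta_2^{\frac12}(\1+\Delta_2)^{-\frac12}\big\|_{\cL^2} \\
	&= \min\|Y\Delta_1\|_{\cL^2_\cN} = 0 \,.
\end{split}
\end{equation}
The first minimum is over all networks, and the others are over those for which $\tau$ is rank preserving and $\overline{(X^{(L)})^{red}}$ is invertible. The minima are degenerate: all four are attained on a common $Q$-parameter family, on which $\delta_P=0$.

\item[(ii)] Let $L\geq Q$ and $\underline\mu\in(-D,-2\delta|u_Q|)^Q$, and let the hidden layers be given by \eqref{eq-Wb}. Then $\tau$ maps each ball $\cB_j$ to a single point $q_j$, so that
\[
	\tau(X_0)=CE \,,\qquad C=[q_1\cdots q_Q] \,.
\]
If $\tau$ is rank preserving, then $\Delta_1=0$ and $Y^{ext}\cP_{\tau(X_0)}^\perp=0$, and the terminal layer given by $W^{(L+1)}=YC^{-1}$, $b^{(L+1)}=0$ yields $\CostN=0$. This network matches an arbitrary input $x\in\R^Q$ to the output with index
\[
	\argmin_j\,|W^{(L+1)}\tau(x)+b^{(L+1)}-y_j| \;=\; \argmin_j\, d(\tau(x),q_j) \,,
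\]
for the metric $d(x,x'):=|YC^{-1}(x-x')|$.

\item[(iii)] If, in addition, $|\mu_j|<r_j$ for all $j$, then $q_j=p_j$ for all $j$, and $\tau$ is rank preserving. That is, $C=[p_1\cdots p_Q]\in GL(Q)$.
\end{enumerate}
\end{theorem}

The remaining comments compare this statement with \cite[Theorem 2.3]{deep}. They are not used in the proof.

In \cite{deep}, the third minimum in \eqref{eq-chain} is bounded by $1-C_0\delta_P^2$ times the fourth, for some $C_0\geq0$. By (i), this holds for every $C_0$ and at every depth of the model, including $L<Q$. In (ii), we form the projector from $\tau(X_0)$, as in \cite{shallow}, because for \eqref{eq-Wb} the matrix $X^{(L)}$ vanishes on class $Q$ and has rank less than $Q$.

The inequality $D>2\delta|u_Q|$ is assumed in \cite{deep} where $D$ is introduced. It only serves to make the range of $\underline\mu$ nonempty, and (i) does not need it. If \eqref{eq-cone} holds with a radius $\gamma\geq4\delta$ in place of $4\delta$, then $D\geq\gamma-\delta$. Hence, for given means and $\theta_*$, the ranges in (ii) and (iii) are nonempty open sets once $c_0$ is small enough.

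The condition $|\mu_j|<r_j$ in (iii) is the correction announced in the introduction. Without it, the assertion fails for every admissible data set with $Q=2$. Indeed, in that case $r_1=r_2=:r$, and $m_k-m_j=2rf_j$ for $k\neq j$. Scaling \eqref{eq-cone} by $\frac14$ gives $B_\delta(\frac r2f_j)\subset\cone_j$, so that $D\geq\frac32r$. Since $2\sqrt2\,\delta<r$, the point $\underline\mu=(-r,-r)$ lies in $(-D,-2\delta|u_Q|)^2$. There, $p_1=p_2=\overline x$, both classes are mapped to $\overline x$, and no terminal layer yields zero cost. Thus, the conclusions of \cite{deep} hold with $D$ replaced by $\min\{D,r_1,\dots,r_Q\}$, and for $Q=2$ they hold with no larger constant.

Although the theorem concerns only minima, the formula of \cite{shallow} for a fixed rank preserving $\tau$ is easily recovered. We have $Z:=\tau(X_0)=C(E+\Delta_1)$, with $E\cN^{-1}E^T=\1$ and $\Delta_1\cN^{-1}E^T=0$. Substitution gives $E\cP_Z\cN^{-1}E^T=(\1+\Delta_2)^{-1}$, whence
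\[
	\|Y^{ext}\cP_Z^\perp\|_{\cL^2_\cN}^2=\tr\big(Y\Delta_2(\1+\Delta_2)^{-1}Y^T\big)
	\leq\tr(Y\Delta_2Y^T)=\|Y\Delta_1\|_{\cL^2_\cN}^2 \,.
\]

\section{Proof of Proposition \ref{prop-clip}}

Let $V$ be the span of $f_1,\dots,f_Q$, or equivalently, of the differences $m_k-m_j$. It is the hyperplane of vectors whose coordinates in the basis $m_1,\dots,m_Q$ sum to zero. In particular, $V=\nu^\perp$ and $\overline x\notin V$.

\begin{lemma}\label{lm-basis}
If $v\notin V$ and $t_1,\dots,t_Q>0$, then the vectors $v+t_jf_j$ form a basis of $\R^Q$.
\end{lemma}

\begin{proof}
Since $\sum_jr_jf_j=0$, the vector $\sum_j\frac{r_j}{t_j}(v+t_jf_j)$ is a positive multiple of $v$. The span of the $Q$ given vectors therefore contains $v$, hence every $f_j$, and so it is $\R^Q$.
\end{proof}

By the lemma, the vectors $f_j+\nu$ form a basis, so $g$ is bijective. Each of them has length $\sqrt2$. For $k\neq j$, \eqref{eq-cone} places $m_j-4\delta f_k$ in $m_k+\cone_k$, and hence $\langle f_k,m_j-m_k\rangle\geq4\delta$. Moreover, $\langle\nu,m_j-m_k\rangle=0$. For $x\in\cB_j$, it follows that
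\[
	g_j(x)\leq\sqrt2-\alpha_j<0 \,,\qquad
	g_k(x)\geq4-\sqrt2-\alpha_k>1 \quad (k\neq j) \,.
\]
Since $(1-t_+)_+$ equals $1$ for $t<0$ and $0$ for $t>1$, the claim follows.
\qed

\section{Proof of Theorem \ref{thm-main}}

\subsection{The global minimum}

The definition of $\cP_Z$ gives $Z\cP_Z=Z$, $\cP_Z^2=\cP_Z$ and $\cP_Z\cN^{-1}=\cN^{-1}\cP_Z^T$, and the range of $\cP_Z^T$ lies in that of $Z^T$. This proves the assertions about the projector. The first identity also shows that
\begin{equation}\label{eq-P}
	Y^{ext}\cP_Z^\perp=0 \qquad\text{whenever } Z=AE \text{ with } A\in GL(Q) \,.
\end{equation}

Consider the network
\[
	a_1=g \,,\qquad a_2(z)=u_Q-z \,,\qquad a_\ell={\rm id}\quad(2<\ell\leq L) \,,\qquad a_{L+1}(z)=Yz \,.
\]
By Proposition \ref{prop-clip}, $X^{(L)}=E$. Hence $\overline{(X^{(L)})^{red}}=\1$ and $\CostN=0$, and $Y^{ext}\cP_{X^{(L)}}^\perp=0$ by \eqref{eq-P}. By \eqref{eq-tele},
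\[
	\tau(X_0)=CE \,,\qquad C=(W^{(L)})^{-1}\big(\1-b^{(L)}u_Q^T\big) \,,
\]
and $C$ is invertible unless $u_Q^Tb^{(L)}=1$. Since $b^{(L)}=u_Q-g(0)$ equals $\underline\alpha$ plus a fixed vector, this excludes only one value of $\sum_j\alpha_j$. For all other $\underline\alpha$, the map $\tau$ is rank preserving and $\Delta_1=0$, so $\Delta_2=0$ and $\delta_P=0$. The four nonnegative quantities in \eqref{eq-chain} thus vanish together on a $Q$-parameter family. This proves (i).

\subsection{The $Q$-layer minimizers}

Fix $\ell\leq Q$. Since $W_*n=n$, \eqref{eq-Wb} reads $a^{(\ell)}(x)=W^{(\ell)}(x-p_\ell)$. The $i$-th row of $\sqrt Q\,W^{(\ell)}$ is the transpose of
\[
	w_i=f_\ell+\lambda R_\ell^T(\sqrt Q\,e_i-n) \,.
\]
The second summand is orthogonal to $f_\ell$, and has length $\lambda\sqrt{Q-1}$. By the choice of $\lambda$, we get $|w_i|\leq\sqrt Q$ and $\angle(w_i,f_\ell)\leq\frac\pi2-\frac{\theta_*}2$. Therefore, for every $i$,
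\begin{align*}
	\langle w_i,x-p_\ell\rangle&\leq\sqrt Q\,\delta+\mu_\ell<0 &&\text{for } x\in\cB_\ell \,,\\
	\langle w_i,x-p_\ell\rangle&\geq0 &&\text{for } x\in K_\ell:=p_\ell+\cone_\ell \,.
\end{align*}
Thus $\tau_\ell$ maps $\cB_\ell$ to $p_\ell$, and it fixes every point of $K_\ell$. As $0<-\mu_\ell<D$, the set $K_\ell$ contains $\cB_j$ for all $j\neq\ell$. The layers $\ell>Q$ have no effect, because there $\tau_\ell=\tau_Q=\tau_Q\circ\tau_Q$. Consequently, $\tau$ maps $\cB_j$ to the single point
\begin{equation}\label{eq-q}
	q_j=\tau_Q\circ\cdots\circ\tau_{j+1}(p_j) \,,
\end{equation}
where $q_Q=p_Q$, and $\tau(X_0)=CE$.

If $C$ is invertible, then $\Delta_1=0$, and \eqref{eq-P} applies to $Z=\tau(X_0)$. With the stated terminal layer, \eqref{eq-tele} gives $X^{(L+1)}=YC^{-1}CE=Y^{ext}$. The function $d$ is a metric because $YC^{-1}$ is invertible, and $y_j=YC^{-1}q_j$ gives $|YC^{-1}\tau(x)-y_j|=d(\tau(x),q_j)$. This proves (ii).

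\subsection{Conclusion of the proof}

Assume that $t_j:=r_j-|\mu_j|>0$ for all $j$. Then $p_j=\overline x-t_jf_j$ lies on the segment from $m_j$ to $\overline x$. For $\ell\neq j$, the convex set $K_\ell$ contains both $m_j$ and $\overline x=p_\ell+t_\ell f_\ell$, and hence it contains $p_j$. So $\tau_\ell$ fixes $p_j$, and \eqref{eq-q} gives $q_j=p_j$. By Lemma \ref{lm-basis} with $v=-\overline x$, the vectors $-p_j$ form a basis, so that $C\in GL(Q)$. This proves (iii).
\qed

\begin{thebibliography}{9}

\bibitem{abb}
S. An, F. Boussaid, M. Bennamoun,
{\em How can deep rectifier networks achieve linear separability and preserve distances?},
Proceedings of the 32nd International Conference on Machine Learning, PMLR {\bf 37} (2015), 514--523.

\bibitem{shallow}
T. Chen, P. Mu\~noz Ewald,
{\em Geometric structure of shallow neural networks and constructive $\cL^2$ cost minimization},
arXiv:2309.10370.

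\bibitem{deep}
T. Chen, P. Mu\~noz Ewald,
{\em Geometric structure of Deep Learning networks and construction of global $\cL^2$ minimizers},
arXiv:2309.10639.

\bibitem{seq}
T. Chen, P. Mu\~noz Ewald,
{\em Interpretable global minima of deep ReLU neural networks on sequentially separable data},
J. Mach. Learn. Res. {\bf 26} (2025), no. 173, 1--31.

\bibitem{hz}
M. Hern\'andez, E. Zuazua,
{\em Constructive universal approximation and finite sample memorization by narrow deep ReLU networks},
arXiv:2409.06555.

\bibitem{hl}
W. Hong, S. Ling,
{\em Beyond unconstrained features: Neural collapse for shallow neural networks with general data},
arXiv:2409.01832.

\bibitem{ewald}
P. Mu\~noz Ewald,
{\em Explicit neural network classifiers for non-separable data},
arXiv:2504.18710.

\end{thebibliography}

\end{document}
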